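\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opt}{\ell^*}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\title{A Short Proof of the Benefit of Orthogonal Initialization\\ in Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide a deep linear network must be for gradient descent to train it depends on how its weights are initialized. Hu, Xiao and Pennington proved that with orthogonal weights a width independent of the depth suffices, while Gaussian weights need a width nearly linear in the depth. We give a short, self-contained proof of their convergence theorem. A telescoping identity shows that the product of the layers performs gradient descent on ordinary linear regression, with a relative error of at most $2/3$ in each gradient. Such an error costs at most a factor of two in the rate, whatever the data. The proof needs no kernel matrix, no lower bound on singular values of the weights, and no estimate of higher-order terms. The same identity also shortens the proof of the Gaussian lower bound.
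\end{abstract}

\section{Introduction}\label{sec:intro}

Training a deep network means passing signals through a long product of matrices, and the behavior of that product depends heavily on the initial weights. Orthogonal weights preserve lengths exactly, and they have long been observed to speed up training \citep{saxe,pennington}. \citet{hu} turned this observation into a theorem for linear networks. Their main result says that gradient descent from orthogonal weights converges at the rate of linear regression, once the width passes a threshold that does not involve the depth. A companion result shows that no such threshold exists for Gaussian weights.

Their convergence proof expands one step of the network's output in powers of the learning rate. The first-order term is governed by a time-varying sum of Kronecker products, whose extreme eigenvalues are controlled through two-sided singular value bounds on the partial products of the layers. The higher-order terms are then summed and compared with the smallest of these eigenvalues. A reduction to full-rank data and an induction on three properties hold the pieces together.

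In this work, we avoid the expansion. If the layers are updated one after another, the change in their product $M$ is exactly a sum of $L$ terms, and
\[
M(t+1)=M(t)-\tau H(t),
\]
where $H(t)$ is an average of copies of the regression gradient, each multiplied on both sides by weight matrices. At their initial values these weight matrices cancel. A single perturbation bound therefore shows that $H(t)$ is close to the regression gradient, and this bound replaces both the spectral analysis and the remainder estimate. What is left is to complete a square and sum a geometric series. We obtain the theorem of \citet{hu} with the same rate, for a larger range of learning rates, and with explicit constants.

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow, and Section~\ref{sec:prelim} fixes the setting. The main theorem and its entire proof are in Section~\ref{sec:ortho}. Section~\ref{sec:gaussian} treats Gaussian initialization. Appendix~\ref{app:log}, which neither proof needs, records a by-product: the required width is only polylogarithmic in the condition number of the data.

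\section{Related Work}\label{sec:related}

\paragraph{Deep linear networks.}
\citet{ach} observed that, for balanced weights and infinitesimal steps, the product of the layers follows a preconditioned gradient of the convex loss. \citet{acgh} developed this view into a convergence proof for approximately balanced weights. For wide, randomly initialized networks, \citet{zhao} show that the trajectory stays close to that of gradient descent on the convex problem. The comparison with linear regression is therefore not new. Our contribution is to make it through an exact one-step identity, and to note that a constant relative error in that identity is all the theorem requires. The Gaussian lower bound originates with \citet{shamir} in dimension one. We keep the plan of \citet{hu} for it and simplify each estimate.

\paragraph{Orthogonal weight initializations.}
The proof of \citet{hu} uses the framework of \citet{duhu}. Its Kronecker-product matrix and its remainder term reappear in the analysis of momentum by \citet{wang}. The closest alternative we know is that of \citet{zou}, who obtain a depth-independent width for linear residual networks with frozen input and output layers. They prove gradient bounds and a smoothness property for the loss as a function of the weights. General criteria for overparameterized models \citep{oymak,chatterjee} likewise ask for two inputs in parameter space: a lower bound on the Jacobian or gradient, and control of its variation. We use such properties only for the convex quadratic, where they are immediate.

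\paragraph{Borrowed techniques.}
Like \citet{hu}, we keep the weights near their initial values by summing geometrically decaying gradients, an argument familiar from \citet{dzps}. Telescoping a difference of products is classical. \citet{nguyen} also mixes weights from consecutive iterations, in a short proof for ReLU networks where the last layer supplies the descent; here all $L$ layers must contribute to reach the stated rate. The tolerance of gradient descent to relative errors is well known \citep{polyak}, as is the completion of the square by which we prove it \citep[see, e.g.,][]{stich}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[L]=\{1,\dots,L\}$. For a sequence of matrices, $P_{j:i}$ means $P_jP_{j-1}\cdots P_i$, and an empty product is the identity. Two sequences of matching shapes satisfy
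\begin{equation}\label{eq:tele}
P_{j:i}-Q_{j:i}=\sum_{k=i}^j P_{j:k+1}\,(P_k-Q_k)\,Q_{k-1:i},
\end{equation}
because the $k$-th term equals $P_{j:k}Q_{k-1:i}-P_{j:k+1}Q_{k:i}$.

\subsection{Problem Setup}

The data are a nonzero input matrix $X\in\R^{d_x\times n}$ and a target matrix $Y\in\R^{d_y\times n}$. A network of depth $L\ge2$ has weights $W_i\in\R^{d_i\times d_{i-1}}$, with $d_0=d_x$ and $d_L=d_y$, and a fixed scaling factor $\alpha>0$. Its end-to-end matrix, its loss, and the gradient of the loss with respect to the end-to-end matrix are
\[
M=\alpha W_{L:1},\qquad \ell=\tfrac12\norm{MX-Y}_F^2,\qquad G=(MX-Y)X^\top .
\]
An argument $t$ indicates the value after $t$ steps of gradient descent with learning rate $\eta>0$:
\begin{equation}\label{eq:gd}
W_i(t+1)=W_i(t)-\eta\alpha\,W_{L:i+1}(t)^\top\,G(t)\,W_{i-1:1}(t)^\top,\qquad i\in[L].
\end{equation}

\section{Efficient Convergence from Orthogonal Weights}\label{sec:ortho}

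Let every hidden layer have width $m\ge\max\{d_x,d_y\}$, and let $\alpha=(m^{L-1}d_y)^{-1/2}$. Put $V_i=W_i/\sqrt m$. Orthogonal initialization draws the $V_i(0)$ independently and uniformly subject to
\begin{equation}\label{eq:init}
V_i(0)^\top V_i(0)=I\quad(i<L),\qquad\qquad V_i(0)V_i(0)^\top=I\quad(i>1).
\end{equation}
Let $W^*$ be any minimizer of $\frac12\norm{WX-Y}_F^2$, and let $\opt$ be the minimum. Let $r$ be the rank of $X$, and let $\lambda=\lambda_r(X^\top X)$ be the smallest nonzero eigenvalue of $\Sigma=XX^\top$. Set $\kappa=\norm{X}^2/\lambda$ and $\tilde r=\norm{X}_F^2/\norm{X}^2$.

\begin{thm}\label{thm:ortho}
Let $\delta\in(0,1)$ and $\eta\le\frac{d_y}{L\norm{X}^2}$, and assume that
\begin{equation}\label{eq:width}
m\ge 2^{12}\,\tilde r\kappa^2\left(d_y(1+\norm{W^*}^2)+\log(1/\delta)\right)\quad\text{and}\quad m\ge d_x .
\end{equation}
Then, with probability at least $1-\delta$,
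\begin{align}
\ell(0)-\opt&\le\left(2+\frac{4\log(1/\delta)}{d_y}+\norm{W^*}^2\right)\norm{X}_F^2,\label{eq:loss0}\\
\ell(t)-\opt&\le\left(1-\frac{\eta L\lambda}{2d_y}\right)^t(\ell(0)-\opt)\qquad\text{for all }t\ge0.\label{eq:rate}
\end{align}
\end{thm}

This contains Theorem~4.1 of \citet{hu}, which has $\log(r/\delta)$ in place of $\log(1/\delta)$ and requires $\eta\le d_y/(2L\norm{X}^2)$.

\subsection{Proof of Theorem~\ref{thm:ortho}}

Write $\phi=\ell-\opt$. The normal equations $(W^*X-Y)X^\top=0$ give $\phi=\frac12\norm{(M-W^*)X}_F^2$ and $G=(M-W^*)\Sigma$. Since $\lambda\Sigma\preceq\Sigma^2\preceq\norm{X}^2\Sigma$, it follows that
\begin{equation}\label{eq:quad}
2\lambda\,\phi\le\norm{G}_F^2\le2\norm{X}^2\phi .
\end{equation}

Let $\beta=\sqrt{m/d_y}$ and $\tau=\eta L/d_y$, so that $M=\beta V_{L:1}$ and $\tau\norm{X}^2\le1$. The update \eqref{eq:gd} reads
\begin{equation}\label{eq:V}
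V_i(t+1)-V_i(t)=-\frac{\tau}{L\beta}\,V_{L:i+1}(t)^\top\,G(t)\,V_{i-1:1}(t)^\top .
\end{equation}
Substituting this in \eqref{eq:tele}, with $P_k=V_k(t+1)$ and $Q_k=V_k(t)$, gives the exact identity
\begin{equation}\label{eq:M}
\begin{aligned}
M(t+1)&=M(t)-\tau H(t),\\
H(t)&=\frac1L\sum_{i=1}^L V_{L:i+1}(t+1)\,V_{L:i+1}(t)^\top\;G(t)\;V_{i-1:1}(t)^\top\,V_{i-1:1}(t).
\end{aligned}
\end{equation}

Randomness is needed only to bound the initial output.

\begin{lem}\label{lem:init}
For any fixed nonzero matrix $Z$ with $d_x$ rows and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
d_y\norm{M(0)Z}_F^2/\norm{Z}_F^2\le 2d_y+4\log(1/\delta).
\]
\end{lem}

\begin{proof}
Condition on $P=V_{L:2}(0)$, which has orthonormal rows. For a unit vector $x$ we have $d_y\norm{M(0)x}^2=m\norm{Pu}^2$, where $u=V_1(0)x$ is uniform on the unit sphere of $\R^m$. Take an independent $\xi\sim\chi^2_m$. Then $\sqrt\xi\,u$ is a standard Gaussian vector, so $\xi\norm{Pu}^2\sim\chi^2_{d_y}$. As $\E\xi=m$, Jensen's inequality gives
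\[
\E\,e^{m\norm{Pu}^2/4}\le\E\,e^{\xi\norm{Pu}^2/4}=2^{d_y/2}\le e^{d_y/2}.
\]
The ratio in the lemma is a convex combination of such variables $m\norm{Pu}^2$, one for each nonzero column of $Z$. By convexity it obeys the same exponential moment bound, and Markov's inequality finishes the proof.
\end{proof}

The rest is deterministic and tracks one property of the weights:
\[
\gC_\rho(t):\qquad \norm{V_i(t)-V_i(0)}\le\rho/L\quad\text{for all }i\in[L].
\]
It implies $\norm{V_i(t)}\le1+\rho/L$. We will take $\rho=1/4$.

\begin{claim}\label{claim:error}
If $\gC_\rho(t)$ and $\gC_\rho(t+1)$ hold, then $\norm{H(t)-G(t)}_F\le(e^{2\rho}-1)\norm{G(t)}_F$.
\end{claim}

\begin{proof}
Each summand in \eqref{eq:M} is a product of $G(t)$ and $2L-2$ weight matrices. Replace the weight matrices by their initial values, one at a time. By \eqref{eq:init}, the final product is $G(t)$. The initial values have norm $1$, so a replacement that leaves $k$ matrices still to be replaced changes the product by at most $\frac\rho L(1+\frac\rho L)^k\norm{G(t)}_F$. Finally,
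\[
\sum_{k=0}^{2L-3}\frac\rho L\Big(1+\frac\rho L\Big)^k=\Big(1+\frac\rho L\Big)^{2L-2}-1\le e^{2\rho}-1.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:descent}
If $\gC_{1/4}(t)$ and $\gC_{1/4}(t+1)$ hold, then $\phi(t+1)\le(1-\tau\lambda/2)\,\phi(t)$.
\end{claim}

\begin{proof}
Write $G=G(t)$ and $H=H(t)$. The loss is quadratic in $M$ and $\tau\norm{X}^2\le1$, so
\begin{align*}
\phi(t+1)-\phi(t)&=-\tau\langle G,H\rangle+\frac{\tau^2}2\norm{HX}_F^2\\
&\le-\tau\langle G,H\rangle+\frac\tau2\norm{H}_F^2
=\frac\tau2\left(\norm{H-G}_F^2-\norm{G}_F^2\right).
\end{align*}
Since $(e^{1/2}-1)^2<(2/3)^2<1/2$, Claim~\ref{claim:error} bounds this by $-\frac\tau4\norm{G}_F^2$, which is at most $-\frac{\tau\lambda}2\phi(t)$ by \eqref{eq:quad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ortho}]
We have $\phi(0)\le\norm{M(0)X}_F^2+\norm{W^*}^2\norm{X}_F^2$, so Lemma~\ref{lem:init} gives \eqref{eq:loss0} with probability at least $1-\delta$. On this event, \eqref{eq:width} yields $m\ge2^{10}\kappa^2d_y\,\phi(0)/\norm{X}^2$, that is, $\beta\lambda\ge32\norm{X}\sqrt{\phi(0)}$.

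By Claim~\ref{claim:descent}, it remains to show that $\gC_{1/4}(t)$ holds for all $t$. It is trivial for $t=0$; suppose it holds at times $0,\dots,t$. For $s\le t$, Claim~\ref{claim:descent} gives $\phi(s)\le(1-\tau\lambda/2)^s\phi(0)$, and so $\norm{G(s)}\le\norm{X}\sqrt{2\phi(0)}\,(1-\tau\lambda/4)^s$ by \eqref{eq:quad}. Summing \eqref{eq:V}, we get for every $i$
\[
L\norm{V_i(t+1)-V_i(0)}\le\frac{e^{1/4}\tau}{\beta}\sum_{s=0}^t\norm{G(s)}
\le\frac{4\sqrt2\,e^{1/4}\norm{X}\sqrt{\phi(0)}}{\beta\lambda}\le\frac14,
\]
because $4\sqrt2\,e^{1/4}<8$. This is $\gC_{1/4}(t+1)$.
\end{proof}

\section{Exponential Slowdown from Gaussian Weights}\label{sec:gaussian}

We turn to the companion result, Theorem~5.1 of \citet{hu}, in their setting. The widths $d_i$ may now differ. All initial entries are independent, and those of $W_i(0)$ have law $\mathcal N(0,\sigma_i^2)$. Put $A_i=W_i/(\sqrt{d_i}\sigma_i)$ and, in this section, $\beta=\alpha\prod_i\sqrt{d_i}\sigma_i$, so that $M=\beta A_{L:1}$. The standing assumptions are that $L$ is sufficiently large and
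\begin{equation}\label{eq:gauss}
\norm{X}_F=\Theta(1),\qquad\norm{Y}_F=\Theta(1),\qquad\beta\le L^{O(1)},\qquad d_i\sigma_i^2\ge L^{-O(1)}\quad(i\in[L]).
\end{equation}

\begin{thm}\label{thm:gaussian}
Assume that $d=\max\{d_0,\dots,d_L\}=O(L^{1-\gamma})$ for a constant $\gamma\in(0,1]$. There is a constant $c>0$ such that, if $\eta\le e^{cL^\gamma}$, then with probability at least $0.9$,
\[
0.4\norm{Y}_F^2<\ell(t)<0.6\norm{Y}_F^2\qquad\text{for all }t\le e^{cL^\gamma}.
\]
\end{thm}

The original proof uses a net argument and treats long and short products separately. We use one geometric bound for products of every length, which \eqref{eq:tele} carries over to nearby weights.

\subsection{Proof of Theorem~\ref{thm:gaussian}}

Let $q=e^{-1/(6d)}$ and $B=10dL^2$.

\begin{lem}\label{lem:gauss-init}
With probability at least $0.9$, $\norm{A_{j:i}(0)}\le Bq^{j-i+1}$ for all $1\le i\le j\le L$.
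\end{lem}

\begin{proof}
We first recall the proof of an inequality of \citet{gurland}. Let $\zeta\ge0$ satisfy $\zeta^2\sim\chi_k^2$, and let $\mu=\E\zeta$. The density of $\zeta$ is proportional to $z^{k-1}e^{-z^2/2}$, so integration by parts gives $\E\zeta^3=(k+1)\mu$. Thus $\mathrm{Cov}(\zeta,\zeta^2)=\mu$, and Cauchy--Schwarz gives $\mu^2\le(k-\mu^2)\cdot2k$. Hence $\mu^2/k\le1-\frac1{2k+1}\le e^{-1/(3k)}$.

For a fixed unit vector $v$ we have $d_i\norm{A_i(0)v}^2\sim\chi^2_{d_i}$, so $\E\norm{A_i(0)v}\le q$. By independence of the layers, $\E\norm{A_{j:i}(0)v}\le q^{j-i+1}$. The norm of a matrix is at most the sum of the norms of its columns, so $\E\norm{A_{j:i}(0)}\le dq^{j-i+1}$. Now apply Markov's inequality to each of the at most $L^2$ pairs $(i,j)$.
\end{proof}

Call weights \emph{nearby} if $\norm{A_i-A_i(0)}\le q/(2BL)$ for all $i\in[L]$.

\begin{lem}\label{lem:gauss-near}
On the event of Lemma~\ref{lem:gauss-init}, all nearby weights satisfy $\norm{A_{j:i}}\le2Bq^{j-i+1}$ for all $1\le i\le j+1\le L+1$.
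\end{lem}

\begin{proof}
Induct on the length of the product. Empty products have norm $1\le B$. For the others, \eqref{eq:tele} with $P_k=A_k(0)$ and $Q_k=A_k$ gives
\[
\norm{A_{j:i}}\le Bq^{j-i+1}+\sum_{k=i}^jBq^{j-k}\cdot\frac q{2BL}\cdot2Bq^{k-i}\le2Bq^{j-i+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Since $d=O(L^{1-\gamma})$, there is a constant $c>0$ with $q^{L-1}\le e^{-3cL^\gamma}$. Work on the event of Lemma~\ref{lem:gauss-init}. At nearby weights, Lemma~\ref{lem:gauss-near} and \eqref{eq:gauss} give $\norm{MX}_F\le L^{O(1)}e^{-3cL^\gamma}\le0.05\norm{Y}_F$. So the loss lies in the stated interval and $\norm{G}=O(1)$. By \eqref{eq:gd}, a step from nearby weights moves $A_i$ by at most
\[
\frac{\eta\beta}{d_i\sigma_i^2}\norm{A_{L:i+1}}\norm{G}\norm{A_{i-1:1}}\le L^{O(1)}\eta\,q^{L-1}\le L^{O(1)}e^{-2cL^\gamma}.
\]
Up to $e^{cL^\gamma}$ such steps move it by at most $L^{O(1)}e^{-cL^\gamma}$, which for large $L$ is less than $q/(2BL)=\Omega(L^{-4})$. By induction, the weights are nearby for all $t\le e^{cL^\gamma}$.
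\end{proof}

\section{Conclusion}

Both theorems of \citet{hu} follow from telescoping the product of the layers. Near orthogonal weights, the factors surrounding the regression gradient nearly cancel, and the network runs linear regression with an inexact gradient. Near narrow Gaussian weights, the product of the factors' norms is exponentially small, and the network barely moves.

\appendix

\section{A Smaller Width for Section~\ref{sec:ortho}}\label{app:log}

The factor $\kappa^2$ in \eqref{eq:width} comes from the geometric series that bounds the distance traveled. For exact gradient descent on a quadratic, the length of the path depends only logarithmically on $\kappa$ \citep{gupta}. The identity \eqref{eq:M} transfers a bound of this kind to the network. We use the setting and notation of Section~\ref{sec:ortho}.

\begin{thm}\label{thm:log}
Let $K=1+\log\kappa$, $\delta\in(0,1)$ and $\eta\le\frac{d_y}{L\norm{X}^2}$. There is a universal constant $C$ such that \eqref{eq:rate} holds with probability at least $1-\delta$ whenever
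\[
m\ge CK^4\left(r+d_y(1+\norm{W^*}^2)+\log(1/\delta)\right)\quad\text{and}\quad m\ge d_x.
\]
\end{thm}

Since $r\le\tilde r\kappa$ and $K^4=O(\kappa)$, this requirement is implied by \eqref{eq:width} up to the value of the constant.

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the column space of $X$, and let $D=(M(0)-W^*)\Pi$. The unit sphere of that space has a $\frac12$-net of at most $5^r$ points, and $\norm{M(0)\Pi}$ is at most twice the maximum of $\norm{M(0)x}$ over the net \citep[Corollary~4.2.13 and Lemma~4.4.1]{vershynin}. Apply Lemma~\ref{lem:init} to each point with failure probability $\delta/5^r$. With probability at least $1-\delta$,
\[
d_y\norm{D}^2=O\big(r+d_y(1+\norm{W^*}^2)+\log(1/\delta)\big),
\]
and hence $\beta\ge15K^2\norm{D}$ if $C$ is large enough.

Let $S_k=\tau\Sigma(I-\tau\Sigma)^k$. Each nonzero eigenvalue $x$ of $\tau\Sigma$ lies between $a=\tau\lambda$ and $\kappa a\le1$, so
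\[
x(1-x)^k\le a(1-a)^k+\int_a^{\kappa a}(1-y)^k\,dy .
\]
The right side therefore bounds $\norm{S_k}$, and summing it gives $\sum_{k\ge0}\norm{S_k}\le K$.

Take $\rho=1/(5K)$. By convexity, $e^{2\rho}-1\le(e^{2/5}-1)/K\le1/(2K)$. Suppose that $\gC_\rho$ holds at times $0,\dots,t$. The proof of Claim~\ref{claim:error} applies unchanged to the spectral norm, so $\norm{H(u)-G(u)}\le\norm{G(u)}/(2K)$ for $u<t$. By \eqref{eq:M}, $G(s+1)=G(s)(I-\tau\Sigma)-\tau(H(s)-G(s))\Sigma$, which unrolls to
\[
\tau G(s)=DS_s-\tau\sum_{u<s}\big(H(u)-G(u)\big)S_{s-1-u}.
\]
Thus $T=\tau\sum_{s\le t}\norm{G(s)}$ satisfies $T\le K\norm{D}+T/2$, so $T\le2K\norm{D}$. Summing \eqref{eq:V} gives
\[
L\norm{V_i(t+1)-V_i(0)}\le e^\rho\,T/\beta\le3K\norm{D}/\beta\le\rho .
\]
By induction $\gC_\rho(t)$ holds for all $t$. Since $\rho\le1/4$, Claim~\ref{claim:descent} gives \eqref{eq:rate}.
\end{proof}

\end{document}
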